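# Markov chain Monte Carlo along a path of targets: the critical rate $k^{-1/4}$

Claude

*Autonomous unpublished manuscript*

**Abstract.** Interacting Markov chain Monte Carlo algorithms use, at step $k$, a kernel invariant for an approximation $\mu_k$ of the target $\mu$. We ask how good these approximations must be if the limiting kernel is only known to be ergodic. Let $\varepsilon_k$ and $\delta_k$ bound the log density ratios of $\mu_k$ to $\mu$ and to $\mu_{k+1}$. For lazy Hastings, Barker and random scan Gibbs kernels, we show that the algorithm converges if $\varepsilon_k\to0$ and $k\varepsilon_k^3\delta_k$ is eventually below an absolute constant. It can be transient when $k\varepsilon_k^3\delta_k$ equals a larger absolute constant. In particular, the critical rate for arbitrary approximations is $k^{-1/4}$, while approximations that move by $O(1/k)$ per step need no rate at all. No drift condition, spectral gap or containment is assumed. The main tool is a mean value inequality along a whole path of invariant distributions.

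## 1 Introduction

A Markov chain Monte Carlo (MCMC) method assigns to each target distribution $\mu$ on a Polish space $\mathsf X$ a Markov kernel $P_\mu$ with $\mu P_\mu=\mu$. Kernels act on signed measures by $\chi P=\int\chi(dx)P(x,\cdot)$. We write $\|\chi\|_{\rm tv}=|\chi|(\mathsf X)$ and $\|\chi\|_\mu=\|d\chi/d\mu\|_{L^2(\mu)}$, so that $\|\chi\|_{\rm tv}\le\|\chi\|_\mu$. Targets are compared in the metric
$$d(\mu,\nu)=\inf\{t\ge0: e^{-t}\mu\le\nu\le e^t\mu\}.$$

Caprio and Johansen [5] treat $P_\mu$ as a function of $\mu$ and prove mean value inequalities for one step of the chain. They apply these to two ways of using approximations $\mu_k\to\mu$. Sequential MCMC runs $n$ steps of $P_{\mu_n}$. Interacting MCMC runs the inhomogeneous chain
$$Z_k\sim P_{\mu_k}(Z_{k-1},\cdot),\qquad k\ge1. \tag{1}$$
Their limit theorems assume a geometric drift condition shared by all the $P_{\mu_k}$.

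We ask whether the quality of the approximations can replace such assumptions: *if $P_\mu$ is merely ergodic, how must $\mu_k$ approach $\mu$ for (1) to converge?* Suppose that $d(\mu_k,\mu)\le\varepsilon_k$ and $d(\mu_k,\mu_{k+1})\le\delta_k$. Adding up one-step errors requires $\sum\varepsilon_k<\infty$, and changing the reference measure at every step requires $\sum\delta_k<\infty$. Approximations built from empirical averages typically have $\varepsilon_k\gtrsim k^{-1/2}$ and $\delta_k\asymp k^{-1}$, and satisfy neither condition.

For a large class of reversible families, the threshold turns out to be
$$k\,\varepsilon_k^3\,\delta_k\asymp1 .$$
A small constant guarantees convergence (Theorem 2), and a large one allows the chain to escape to infinity (Theorem 3). The positive result rests on a direct comparison of interacting and sequential MCMC,
$$\|\chi P_{\mu_1}\cdots P_{\mu_n}-\chi P_{\mu_n}^n\|_{\mu_n}\le C R\,\|\chi\|_{\mu_n},$$
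valid when $R$, a weighted measure of one quarter of a derivative of $k\mapsto\mu_k$, is small (Theorem 1).

Section 2 proves this inequality. Section 3 gives the convergence theorem and the counterexamples, and compares them with earlier results. Section 4 discusses the limits of the method. Throughout, $c$ and $C$ denote positive absolute constants that may change from line to line.

## 2 Calculus along a path of invariant distributions

### 2.1 Regular families

As in [5], a Markov family is a collection of kernels $P_\mu$ indexed by their invariant distributions. Let $\mathcal E_\mu(f)=\langle f,(I-P_\mu)f\rangle_{L^2(\mu)}$.

**Definition 1.** A Markov family is *regular* if, for all indexed $\mu$ and $\nu$:

1. $P_\mu$ is self-adjoint and positive semidefinite on $L^2(\mu)$;
2. $\nu\le t\mu$ implies $\mathcal E_\nu(f)\le t\,\mathcal E_\mu(f)$ for all bounded $f$.

**Example 1 (Hastings families).** Fix a proposal density $q$ and a non-decreasing balancing function $g(r)=rg(1/r)\le1$. Then
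$$\mathcal E_\mu(f)=\frac12\iint \Psi\big(\mu(x)q(x,y),\mu(y)q(y,x)\big)\,(f(x)-f(y))^2\,dx\,dy,$$
where $\Psi(s,t)=sg(t/s)=tg(s/t)$. The function $\Psi$ is homogeneous of degree one and non-decreasing in each argument, which gives the second property. The lazy kernels $(I+P_\mu)/2$ therefore form a regular family.

Barker's choice $g(r)=r/(1+r)$ needs no laziness. Indeed, $\frac{st}{s+t}(u-v)^2\le su^2+tv^2$ gives $\mathcal E_\mu(f)\le\mu(f^2)$.

**Example 2 (Gibbs families).** A random scan Gibbs kernel is an average of orthogonal projections. Its form is the average over $i$ of $\inf_g\mu((f-g)^2)$, where $g$ ranges over functions not depending on the $i$th coordinate. Both properties follow.

The next lemma separates the change of the form from the change of the measure. Fix an indexed $\mu$, let $H$ be the complex space $L^2(\mu)$, and put $P=P_\mu$ and $A=I-P$. Thus $0\le A\le I$.

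**Lemma 1.** *In a regular family, if $d(\nu,\mu)\le1$, then $\chi\mapsto\chi P_\nu$ acts on densities with respect to $\mu$ as*
$$I-A^{1/2}(I+B_\nu)A^{1/2}(I+D_\nu). \tag{2}$$
*Here $B_\nu,D_\nu$ are bounded self-adjoint operators on $H$ with $B_\mu=D_\mu=0$. If $\mu,\nu,\nu'$ are within distance $1$ of one another, then*
$$\|B_\nu-B_{\nu'}\|\le5d(\nu,\nu'),\qquad \|D_\nu-D_{\nu'}\|\le5d(\nu,\nu').$$

*Proof.* Let $m=d\nu/d\mu$ and $A_\nu=m(I-P_\nu)$. This is the self-adjoint operator on $H$ with quadratic form $\mathcal E_\nu$. By reversibility, a density $w$ is mapped to $mP_\nu(w/m)=w-A_\nu(w/m)$. Let $D_\nu$ be multiplication by $1/m-1$.

Since $0\le A_\nu\le eA$, we can write $A_\nu-A=A^{1/2}B_\nu A^{1/2}$ for a unique bounded self-adjoint $B_\nu$ vanishing on $\ker A$. With $t=d(\nu,\nu')$,
$$|\mathcal E_\nu-\mathcal E_{\nu'}|\le(e^t-1)\mathcal E_\nu\le e(e-1)t\,\mathcal E_\mu .$$
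This gives the bound on $B$. The same calculation for $1/m$ gives the bound on $D$. ∎

Applied to the constant density, (2) gives $1+A(m-1)$ to first order. This is the identity $\partial_\pi P_\mu(\mu,f)=f-P_\mu f$ of [5]. The threshold will come from the second-order term, which contains both $B_\nu$ and $D_\nu$.

### 2.2 The roughness of a path

**Definition 2.** For a path $(\mu_1,\dots,\mu_n)$, write $d_{kl}=d(\mu_k,\mu_l)$. Its *roughness* $R$ is given by
$$R^2=\max_{k,l}d_{kl}^2+\max_k\sqrt k\,\Gamma_k,\qquad \Gamma_k=\sum_{l\ne k}\frac{d_{kl}^2}{|k-l|^{3/2}} .$$

For instance, if $d_{kl}\le\eta\,(|k-l|/n)^\alpha$ with $\alpha>1/4$, then $R\le C_\alpha\eta$. The weight $\sqrt k$ also allows the early part of the path to be much rougher than this, which is essential over an infinite horizon.

**Lemma 2.** *The roughness has the following properties.*

*(a) $d_{kn}\le CR\,((n-k)/n)^{1/4}$ for $1\le k\le n$.*

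*(b) The final segment $(\mu_{n-T+1},\dots,\mu_n)$, re-indexed from $1$, has roughness at most $\min\{R,\,CR(T/n)^{1/4}\}$.*

*(c) If $d(\mu_k,\mu)\le\varepsilon_k$ and $d(\mu_k,\mu_{k+1})\le\delta_k$ with $\varepsilon_k,\delta_k$ non-increasing, then*
$$R\le C\Big(\varepsilon_1+\max_{k\le n}\,(k\varepsilon_k^3\delta_k)^{1/4}\Big).$$

*Proof.* (a) This is clear if $k\le n/2$ or $k=n$. Otherwise, average $d_{kn}^2\le2d_{kl}^2+2d_{ln}^2$ over $k\le l\le n$. This gives
$$d_{kn}^2\le2(n-k)^{1/2}(\Gamma_k+\Gamma_n)\le CR^2((n-k)/n)^{1/2}.$$

(b) The bound $R$ is immediate. For the other, bound the diameter using (a), and note that $k-(n-T)\le kT/n$ for $k\le n$.

(c) Let $i=\lceil k/2\rceil$. The terms $l<i$ contribute at most $C\varepsilon_1^2k^{-1/2}$ to $\Gamma_k$. The others contribute at most
$$2\sum_{t\ge1}\min\{2\varepsilon_i,\delta_it\}^2\,t^{-3/2}\le C\varepsilon_i^{3/2}\delta_i^{1/2},$$
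as one sees by splitting the sum at $t=\varepsilon_i/\delta_i$. The diameter is at most $2\varepsilon_1$. ∎

### 2.3 A mean value inequality along paths

**Theorem 1.** *There are absolute constants $R_0\in(0,1]$ and $C$ with the following property. For every regular family, every path $(\mu_1,\dots,\mu_n)$ of roughness $R\le R_0$, and every signed measure $\chi$ with $\|\chi\|_{\mu_n}<\infty$,*
$$\|\chi P_{\mu_1}\cdots P_{\mu_n}-\chi P_{\mu_n}^n\|_{\mu_n}\le CR\,\|\chi\|_{\mu_n}. \tag{3}$$

The proof uses fractional derivatives in time. This technique comes from the theory of non-autonomous parabolic equations, where half a derivative of the coefficients is the relevant order for maximal regularity [3, 7]. Here the half derivative is shared equally between $B$ and $D$.

Take $\mu=\mu_n$ in Lemma 1, and put $r=e^{-1/n}$ and
$$\zeta(\theta)=|1-re^{i\theta}|\asymp n^{-1}+|\theta|,\qquad|\theta|\le\pi.$$
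For $u\in\ell^2(\mathbb Z;H)$, let $\hat u(\theta)=\sum_ku_ke^{ik\theta}$ and
$$\|u\|_\pm^2=\frac1{2\pi}\int_{-\pi}^\pi\zeta(\theta)^{\pm1/2}\,\|\hat u(\theta)\|^2\,d\theta .$$

**Lemma 3.** *Let $(E_k)_{k\in\mathbb Z}$ be self-adjoint operators on $H$ that vanish unless $1\le k<n$. Suppose that $\|E_k-E_l\|\le5d_{kl}$ for $1\le k,l\le n$. Then $Eu=(E_ku_k)_k$ satisfies $\|Eu\|_\pm\le CR\|u\|_\pm$.*

*Proof.* See Appendix A. ∎

*Proof of Theorem 1.* Continue the path by $\mu_k=\mu_n$ for $k>n$. Let $w_k\in H$ be the density of $\chi P_{\mu_1}\cdots P_{\mu_k}$, and write $B_k=B_{\mu_k}$ and $D_k=D_{\mu_k}$.

*Step 1: two equations.* For $k\ge1$ put
$$x_k=r^kw_{k-1},\quad y_k=A^{1/2}(I+D_k)x_k,\quad x_k^0=r^kP^{k-1}w_0,\quad y^0_k=A^{1/2}x_k^0 .$$
Set these, and also $B_k$ and $D_k$, to zero for $k\le0$. All four sequences are square summable, because $B_k=D_k=0$ for $k\ge n$. By (2),
$$x_{k+1}=r\big(Px_k-AD_kx_k-A^{1/2}B_ky_k\big),\qquad k\ge1.$$
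Let $z=re^{i\theta}$ and $S=(I-zP)^{-1}$. Taking Fourier transforms and using $I-zAS=(1-z)S$, we obtain $\hat x^0=zSw_0$ and
$$\begin{aligned}
\hat x-\hat x^0&=-zAS\,\widehat{Dx}-zA^{1/2}S\,\widehat{By},\\
\hat y-\hat y^0&=(1-z)A^{1/2}S\,\widehat{Dx}-zAS\,\widehat{By}.
\end{aligned}\tag{4}$$

*Step 2: a time-averaged bound.* For $p\in[0,1]$ we have $1-p\le|1-zp|$, and hence $|1-z|\le2|1-zp|$. The spectral theorem gives
$$\|AS\|\le1,\qquad\|S\|\le2/\zeta,\qquad\|A^{1/2}S\|\le(2/\zeta)^{1/2}.$$
Inserting these bounds in (4) and applying Lemma 3,
$$\|x-x^0\|_++\|y-y^0\|_-\le3\big(\|Dx\|_++\|By\|_-\big)\le CR\big(\|x\|_++\|y\|_-\big).$$
The same bounds give
$$\|x^0\|_+^2+\|y^0\|_-^2\le C\|w_0\|^2\int_{-\pi}^\pi\zeta^{-3/2}d\theta\le C\sqrt n\,\|w_0\|^2.$$
If $R_0$ is small, the two displays imply $\|x-x^0\|_+\le CRn^{1/4}\|w_0\|$. Since $\zeta\ge c/n$, and $r^k\ge e^{-2}$ for $k\le n+1$, Parseval's identity yields
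$$\frac1n\sum_{k=1}^n\|w_k-P^kw_0\|^2\le CR^2\|w_0\|^2. \tag{5}$$

*Step 3: the final time.* Set $s_0=0$. Given $s_i<n$, apply (5) to the final segment of length $T_i=n-s_i$, with initial density $w_{s_i}$. At least half of its times exceed $s_i+T_i/2$. By Lemma 2(b), one of these times, which we call $s_{i+1}$, satisfies
$$\|w_{s_{i+1}}-P^{s_{i+1}-s_i}w_{s_i}\|\le CR\,(T_i/n)^{1/4}\|w_{s_i}\|. \tag{6}$$
As $T_{i+1}<T_i/2$, the procedure reaches $n$, and $T_i/n\le2^{-i}$.

Since $P$ is a contraction, (6) first gives $\|w_{s_i}\|\le e^{CR}\|w_0\|$. Apply $P^{n-s_{i+1}}$ to the differences in (6) and sum over $i$. The sum telescopes, and $\|w_n-P^nw_0\|\le CR\|w_0\|$ follows. ∎

## 3 Applications

### 3.1 Convergence of MCMC with approximations

Consider the chain (1) for a regular family and a deterministic sequence $(\mu_k)$. A random sequence produced without feedback from $(Z_k)$ is covered by conditioning on it. We use three assumptions.

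- **A1.** $\|P_\mu^m(x,\cdot)-\mu\|_{\rm tv}\to0$ as $m\to\infty$, for $\mu$-almost every $x$.
- **A2.** The mass of the part of the law of $Z_k$ that is singular with respect to $\mu$ tends to $0$.
- **A3.** For all large $k$, $d(\mu_k,\mu)\le\varepsilon_k$ and $d(\mu_k,\mu_{k+1})\le\delta_k$, where $\varepsilon_k,\delta_k$ are non-increasing and $\varepsilon_k\to0$.

A1 asks for no rate, and holds for any $\mu$-irreducible aperiodic kernel. A2 is necessary for convergence in total variation. It holds, for example, if $Z_0$ has a density with respect to $\mu$ and all the $\mu_k$ are equivalent to $\mu$.

**Theorem 2.** *There is an absolute constant $c_\star>0$ with the following property. If the family is regular, A1–A3 hold, and*
$$\limsup_{k\to\infty}\,k\,\varepsilon_k^3\,\delta_k<c_\star, \tag{7}$$
*then the law of $Z_k$ converges to $\mu$ in total variation. Moreover, $n^{-1}\sum_{k=1}^nf(Z_k)\to\mu(f)$ in probability for every bounded measurable $f$.*

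*Proof.* See Appendix B.1. ∎

**Corollary 1.** *For a regular family satisfying A1 and A2, both conclusions hold in each of the following cases:*

1. *$d(\mu_k,\mu)=o(k^{-1/4})$;*
2. *$d(\mu_k,\mu)\to0$ and $d(\mu_k,\mu_{k+1})=O(1/k)$.*

*Proof.* Take $\varepsilon_k=\sup_{l\ge k}d(\mu_l,\mu)$. Take $\delta_k=2\varepsilon_k$ in the first case and a multiple of $1/k$ in the second. ∎

The usual theory of adaptive and interacting MCMC assumes containment or a simultaneous drift condition [2, 5, 8, 14], including in the subgeometric case [4]. For general inhomogeneous chains, Saloff-Coste and Zúñiga [15] work with a stability hypothesis on the unknown laws of the chain. Moumeni [12] assumes instead that the invariant measures increase. Rescaling a fluctuating sequence to achieve this can cost a factor exponential in $\sum\delta_k$.

The closest positive result we know is that of Dembo, Huang and Zheng [6, Proposition 1.11]. It gives heat kernel bounds when the variation of the log invariant measures over dyadic time intervals is bounded, on graphs with regular volume growth and a Poincaré inequality. Theorem 2 needs no geometry, and allows variation of order $n^{3/4}$ over $[n,2n]$.

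**Example 3 (Interacting MCMC for a Feynman–Kac flow).** Consider the two-level algorithm of [5]. The first level is a positive Harris chain with invariant law $\eta$, so its empirical measures $\eta_k$ converge weakly to $\eta$ almost surely. Given a positive potential $G$ and a transition density $M$, the second level is (1) with
$$\mu_k(x)\propto\int G(y)M(y,x)\,\eta_k(dy),\qquad \mu(x)\propto\int G(y)M(y,x)\,\eta(dy).$$
Then $\mu_k(x)/\mu(x)$ is proportional to $\eta_k(\psi_x)$, where
$$\psi_x(y)=\frac{G(y)M(y,x)}{\int G(y')M(y',x)\,\eta(dy')}.$$

Suppose that $\{\psi_x\}$ is uniformly bounded and equicontinuous. Weak convergence on a separable metric space is uniform over such classes [13]. Hence $\sup_x|\eta_k(\psi_x)-1|\to0$ almost surely. Boundedness also gives $\sup_x|\eta_{k+1}(\psi_x)-\eta_k(\psi_x)|=O(1/k)$. The approximations therefore satisfy the second case of Corollary 1, however slowly the first level mixes.

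For a concrete instance, replace the Gaussian state noise in the state-space model of [5] by a Student density $p$. Thus $M(y,x)=p(x-\varphi(y))$, and we take $\varphi$ and $G$ bounded and continuous. Since $\log p$ is Lipschitz, $\{\psi_x\}$ is uniformly bounded and equicontinuous, and all the $\mu_k$ are uniformly comparable to $p$.

Use lazy random walk Metropolis with Gaussian proposals. Then A1 holds. So does A2, from any starting point: the acceptance probability at that point is bounded below, and the first accepted move produces a density. The second level therefore converges. These targets have polynomial tails, so the kernels are not geometrically ergodic [11] and the drift assumption of [5] fails.

### 3.2 Sharpness

A travelling wave in the potential drags a diffusing particle with it, at a speed quadratic in the amplitude. This is the stochastic Stokes drift of [10]. Related constructions make walks among changing conductances transient [1, 9] or non-Gaussian [6, Proposition 1.13]. We need a version that is uniform in the wavelength.

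Let $\sigma(u)=1/(1+e^{-u})$. For $\varepsilon>0$ and $0<\kappa\le1$, put
$$e_k(x)=e^{i\kappa x-i\kappa^2k},\qquad h_k=\varepsilon\operatorname{Re}e_k .$$
Define a Barker kernel on $\mathbb Z$ by
$$K_k(x,x\pm1)=\tfrac14\,\sigma\big(h_k(x\pm1)-h_k(x)\big),$$
with the remaining mass at $x$.

**Lemma 4.** *There are absolute constants $\bar\varepsilon,c_0\in(0,1]$ such that the following holds for $\varepsilon\le\bar\varepsilon$. There are complex numbers $\alpha_1,\alpha_2$, depending only on $\kappa$ and of modulus at most $C/\kappa$, for which*
$$\phi_k(x)=x+\operatorname{Re}\big(\varepsilon\alpha_1e_k(x)+\varepsilon^2\alpha_2e_k(x)^2\big)$$
*satisfies*
$$K_k\phi_k-\phi_{k-1}\ge c_0\,\varepsilon^2\kappa.$$
*Moreover, $|\phi_k(x)-x|\le C\varepsilon/\kappa$, and $|\phi_k(y)-\phi_{k-1}(x)|\le C$ when $|x-y|\le1$.*

*Proof.* See Appendix B.2. ∎

In $n$ steps the wave displaces the walk by at least order $n\varepsilon^2\kappa$. Since $\delta\asymp\varepsilon\kappa^2$, this exceeds the diffusive scale $\sqrt n$ when $n\varepsilon^3\delta$ is large.

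**Example 4 (A transient random walk sampler).** Let $0<a<1/4$. On $\mathbb Z$, take
$$\mu(x)\propto\frac1{1+x^2},\qquad\mu_k(x)\propto\frac{\exp(k^{-a}\cos(x-k))}{1+x^2}.$$
Use Barker's rule, proposing each neighbour with probability $1/4$. Then $d(\mu_k,\mu)\le2k^{-a}$, but a chain started far enough to the right tends to $+\infty$ with probability at least $1/2$.

To see this, take $\phi_k$ with $\kappa=1$ and amplitude $k^{-a}$. The factor $1/(1+x^2)$ changes the drift of $\phi_k(Z_k)$ by $O(1/(1+|x|))$. The varying amplitude changes it by $O(1/k)$. So for $k$ beyond some $k_0$, the drift is at least $ck^{-2a}$ whenever $Z_{k-1}\ge\sqrt{k-1}$.

Fix $\gamma\in(1/2,1-2a)$. By Azuma's inequality and a union bound, there is an $L$, independent of $Z_0$, such that the martingale part stays above $-L-k^\gamma$ for all $k$ with probability at least $1/2$. If $Z_0$ is large, induction on this event gives
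$$Z_k\ge Z_0-L'+ck^{1-2a}-k^\gamma\ge\sqrt k,\qquad k\ge k_0,$$
where $L'$ does not depend on $Z_0$.

A more elaborate state space gives failure exactly at the scale of (7).

**Theorem 3.** *There is an absolute constant $C_\star$ with the following property. Let $0<a\le1/4$ and $b=1-3a$. There are a Barker family on a countable space, a target $\mu$ with $P_\mu$ irreducible and aperiodic, and deterministic approximations with*
$$d(\mu_k,\mu)\le C_\star k^{-a},\qquad d(\mu_k,\mu_{k+1})\le C_\star k^{-b},$$
*such that, from every initial state, the chain (1) has positive probability of visiting each state only finitely often.*

*Proof.* See Appendix B.3. ∎

Here A1–A3 hold and $k\varepsilon_k^3\delta_k=C_\star^4$, yet both conclusions of Theorem 2 fail. The small constant in (7) therefore cannot be replaced by an arbitrary one.

**Remark 1.** The Hölder exponent $1/4$ in Theorem 1 cannot be lowered. With the proposal of Example 4, take $\mu(x)\propto e^{-|x|/\sqrt n}$ and $\mu_k\propto e^{h_k}\mu$, where $\kappa=1$ and $\varepsilon=n^{-1/4}\log n$. For every $\alpha<1/4$, we have $d_{kl}\le\eta_n(|k-l|/n)^\alpha$ with $\eta_n=4\varepsilon n^\alpha\to0$.

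The drift of $\phi_k(Z_k)$ is at least $(c_0\log^2n-C)/\sqrt n$. If $Z_0\sim\mu$, it follows that $Z_n/\sqrt n\to\infty$ in probability. On the other hand, $\mu P_{\mu_n}^n\le e^{4\varepsilon}\mu$. The laws of the interacting and sequential chains are thus asymptotically singular.

## 4 Discussion

For regular families, ergodicity of the limiting kernel and condition (7) suffice for the convergence of interacting MCMC. Condition (7) is sharp up to its constant for every pair of rates $k^{-a}$, $k^{-b}$ with $0<a\le b$ and $3a+b=1$.

The metric $d$ is strong, and the approximations may not depend on the chain they drive. We prove a weak law of large numbers, whereas [5] obtains central limit theorems under drift conditions. Example 3 uses almost sure convergence at the preceding level, so iterating it beyond two levels would require a strong law, which we have not proved. We also do not identify the critical constant.

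Lemma 4 has a further consequence. Let $a_n$ be the total variation up to time $n$, in supremum norm, of the log vertex conductances of a random walk. The Gaussian upper bound of [6, Proposition 1.11] assumes that $a_{2n+1}-a_n$ is bounded, so that $a_n=O(\log n)$. Its authors ask for the sharp threshold, and in particular whether $a_n=O(n^{1/2})$ suffices. It does not.

Let $\gamma_j\uparrow\infty$ arbitrarily slowly. For $j$ large and $2^j\le k<2^{j+1}$, use $K_k$ with $\varepsilon=\bar\varepsilon$ and $\kappa^2\asymp\gamma_j2^{-j}$, where $2\pi/\kappa$ is an integer. The conductances $e^{h_k(x)}K_k(x,y)$ are uniformly elliptic and lazy, and $a_n=O(\gamma_{\lfloor\log_2n\rfloor}\log n)$. By Lemma 4 and Azuma's inequality, the walk advances by at least $c\sqrt{\gamma_j2^j}$ during block $j$ with probability tending to one. This excludes a Gaussian upper bound.

It also excludes the version in [6] weighted by the evolved vertex conductances. Within a block, that weight is periodic with period $o(2^{j/2})$, and its mean over a period is conserved. The threshold for $a_n$ is therefore logarithmic.

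## A Appendix to Section 2

We prove Lemma 3. Write $\langle k\rangle=1+|k|$ and
$$[u]^2=\sum_{k\ne l}\frac{\|u_k-u_l\|^2}{|k-l|^{3/2}}.$$
For $|\theta|\le\pi$ we have $\sum_{t\ne0}|e^{it\theta}-1|^2|t|^{-3/2}\asymp|\theta|^{1/2}$. Parseval's identity therefore gives
$$\|u\|_+^2\asymp n^{-1/2}\sum_k\|u_k\|^2+[u]^2. \tag{8}$$

We also need the classical fractional Hardy inequality
$$\Sigma:=\sum_k\langle k\rangle^{-1/2}\|u_k\|^2\le C[u]^2, \tag{9}$$
whose proof we include. Fix an integer $J\ge1$ and let $I_k=\{l:J\langle k\rangle<l\le2J\langle k\rangle\}$. Averaging over $I_k$,
$$\Sigma\le\frac2J\sum_k\langle k\rangle^{-3/2}\sum_{l\in I_k}\big(\|u_k-u_l\|^2+\|u_l\|^2\big).$$
If $l\in I_k$, then $|k-l|\le3J\langle k\rangle$ and $\langle k\rangle\ge l/(2J)$. Hence $\Sigma\le CJ^{1/2}[u]^2+CJ^{-1/2}\Sigma$. As $\Sigma$ is finite, a large $J$ gives (9).

Now $\|E_k\|\le5R$, because $E_n=0$. We claim that, for every $k\in\mathbb Z$,
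$$\widetilde\Gamma_k:=\sum_{l\ne k}\frac{\|E_k-E_l\|^2}{|k-l|^{3/2}}\le CR^2\big(\langle k\rangle^{-1/2}+n^{-1/2}\big). \tag{10}$$
For $k\le0$, only the terms $l\ge1$ contribute, and $\|E_l\|\le5R$ suffices. For $k>n$, we have $\widetilde\Gamma_k\le25\Gamma_n$. For $1\le k\le n$, split the sum into three ranges:

- the terms $l\le0$ give at most $CR^2k^{-1/2}$;
- the terms $1\le l\le n$ give at most $25\Gamma_k$;
- the terms $l>n$ give at most $Cd_{kn}^2(n+1-k)^{-1/2}\le CR^2n^{-1/2}$, by Lemma 2(a).

This proves (10). From $E_ku_k-E_lu_l=(E_k-E_l)u_k+E_l(u_k-u_l)$ we get
$$[Eu]^2\le2\sum_k\widetilde\Gamma_k\|u_k\|^2+50R^2[u]^2.$$
Together with (8)–(10), this gives $\|Eu\|_+\le CR\|u\|_+$. The norms $\|\cdot\|_\pm$ are dual under the pairing $\sum_k\langle u_k,v_k\rangle$, and $E$ is self-adjoint for this pairing. The bound for $\|\cdot\|_-$ follows. ∎

## B Appendix to Section 3

### B.1 Proof of Theorem 2

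By Lemma 2(c), for large $k$ the path $(\mu_{k+1},\dots,\mu_l)$ has roughness at most
$$C\Big(\varepsilon_{k+1}+\sup_{i>k}(i\varepsilon_i^3\delta_i)^{1/4}\Big),$$
uniformly in $l>k$. If $c_\star$ is small, there is an $s$ such that this is at most $R_0$, and $\varepsilon_k\le1$, for all $k\ge s$.

Fix $k\ge s$ and write $\chi_l=\chi P_{\mu_{k+1}}\cdots P_{\mu_l}$. The norms $\|\cdot\|_{\mu_l}$ and $\|\cdot\|_\mu$ differ by a factor of at most $e^{1/2}$. Theorem 1 therefore gives
$$\|\chi_l\|_\mu\le C\|\chi\|_\mu,\qquad l\ge k. \tag{11}$$

Let $\beta_m^2=\int\|P_\mu^m(x,\cdot)-\mu\|_{\rm tv}^2\,\mu(dx)$, which tends to $0$ by A1. For any signed measure $\xi$ with $\|\xi\|_\mu<\infty$, the Cauchy–Schwarz inequality and Lemma 1 give, respectively,
$$\|\xi P_\mu^m-\xi(\mathsf X)\mu\|_{\rm tv}\le\beta_m\|\xi\|_\mu,\qquad\|\xi P_{\mu_i}-\xi P_\mu\|_\mu\le C\varepsilon_i\|\xi\|_\mu\quad(i\ge s).$$
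For $l\ge k+m$,
$$\chi_l=\chi_{l-m}P_\mu^m+\sum_{i=l-m+1}^l\chi_{i-1}(P_{\mu_i}-P_\mu)P_\mu^{l-i}.$$
Combining these facts with (11),
$$\|\chi_l-\chi(\mathsf X)\mu\|_{\rm tv}\le C(\beta_m+m\varepsilon_{l-m})\|\chi\|_\mu. \tag{12}$$

Let $\rho_k$ be the law of $Z_k$, and suppose first that $\|\rho_{k_0}\|_\mu<\infty$ for some $k_0\ge s$. Apply (12) to $\rho_{k_0}$, and let $l\to\infty$ and then $m\to\infty$. This proves convergence in total variation.

Next let $|f|\le1$ and $\mu(f)=0$. Apply (12) to $\chi=f\rho_k$, and use (11) to bound $\|\rho_k\|_\mu$. This gives
$$|\mathbb E f(Z_k)f(Z_l)|\le C(\beta_m+m\varepsilon_{l-m})\|\rho_{k_0}\|_\mu,\qquad k\ge k_0,\ l\ge k+m.$$
It follows that $\limsup_n\mathbb E\big(n^{-1}\sum_{k\le n}f(Z_k)\big)^2\le C\beta_m\|\rho_{k_0}\|_\mu$ for every $m$, which proves the weak law.

In general, fix $\eta>0$. By A2 and truncation, some $\rho_{k_0}$ with $k_0\ge s$ is within $\eta$ in total variation of a probability measure with bounded density. The laws of the two resulting trajectories from time $k_0$ are also within $\eta$. Letting $\eta\to0$ gives both conclusions. ∎

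### B.2 Proof of Lemma 4

Write $\nabla^\pm f(x)=f(x\pm1)-f(x)$ and $g_\pm=e^{\pm i\kappa}-1$. For $m=1,2$, put
$$\lambda_m=e^{im\kappa^2}-1+\tfrac14(1-\cos m\kappa).$$
Since $\operatorname{Im}\lambda_m=\sin(m\kappa^2)$, we have $|\lambda_m|\asymp\kappa^2$. Define
$$\alpha_1=\frac{i\sin\kappa}{8\lambda_1},\qquad\alpha_2=\frac{\alpha_1(g_+^2+g_-^2)}{32\lambda_2}.$$
Both are $O(1/\kappa)$, which gives the last two assertions of the lemma.

From $\sigma(u)=\frac12+\frac u4+O(|u|^3)$ we obtain
$$K_k\phi_k-\phi_{k-1}=\Big(\phi_k-\phi_{k-1}+\frac18\sum_\pm\nabla^\pm\phi_k\Big)+\frac1{16}\sum_\pm\nabla^\pm h_k\,\nabla^\pm\phi_k+O(\varepsilon^3\kappa^3).$$
The bracket equals $-\operatorname{Re}(\varepsilon\alpha_1\lambda_1e_k+\varepsilon^2\alpha_2\lambda_2e_k^2)$. For the next term, use
$$\nabla^\pm h_k=\varepsilon\operatorname{Re}(g_\pm e_k),\qquad\nabla^\pm\phi_k=\pm1+\varepsilon\operatorname{Re}(\alpha_1g_\pm e_k)+O(\varepsilon^2).$$
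That term then equals
$$\frac{\varepsilon\sin\kappa}8\operatorname{Re}(ie_k)+\frac{\varepsilon^2}{32}\operatorname{Re}\big(\alpha_1(g_+^2+g_-^2)e_k^2\big)+\frac{\varepsilon^2}{16}|g_+|^2\operatorname{Re}\alpha_1+O(\varepsilon^3\kappa).$$
The oscillating terms cancel the bracket, by the choice of $\alpha_1$ and $\alpha_2$. Finally, $|g_+|^2\asymp\kappa^2$ and
$$\operatorname{Re}\alpha_1=\frac{\sin\kappa\,\sin(\kappa^2)}{8|\lambda_1|^2}\ge\frac c\kappa.$$
The drift is therefore at least $c\varepsilon^2\kappa-C\varepsilon^3\kappa$, which proves the claim for small $\bar\varepsilon$. ∎

### B.3 Proof of Theorem 3

The state space has one copy of $\mathbb Z$ for each time scale $4^j$. The wave pushes the chain into the tail of its current copy, and there the target itself favours moving to the next copy.

*The construction.* Let $\mathsf X=\{(j,x):j\ge0,\ x\in\mathbb Z\}$ and
$$\mu(j,x)\propto4^{-j}\exp\big(-|2^{-j}x-10j|\big).$$
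Level $j$ has mass $O(2^{-j})$, so $\mu$ can be normalised. The proposal is symmetric:

- it moves from $(j,x)$ to each of $(j,x\pm1)$ with probability $1/4$;
- for $i\in\{0,1\}$, it moves between $(j,x)$ and $(j+1,2x+i)$ with probability $4^{-j}/16$ in each direction;
- otherwise it stays put.

We use Barker's rule. The kernel $P_\mu$ is irreducible and aperiodic.

For an absolute constant $L$ chosen below, and with $N=4^j$, put
$$\kappa_j^2=N^{a-b},\qquad t_{k,j}=\frac N{N+k},\qquad\varepsilon_{k,j}=LN^{-a}t_{k,j}.$$
Let $\mu_k\propto e^{h_k}\mu$, where $h_k(j,x)=\varepsilon_{k,j}\cos(\kappa_jx-\kappa_j^2k)$. Since $t_{k,j}\le(N/k)^p$ for all $p\in[0,1]$,
$$\varepsilon_{k,j}\le Lk^{-a},\qquad\varepsilon_{k,j}\kappa_j^2\le Lk^{-b},\qquad\varepsilon_{k-1,j}-\varepsilon_{k,j}=\frac{\varepsilon_{k,j}}{N+k-1}\le\frac Lk. \tag{13}$$
Thus $|h_k|\le Lk^{-a}$ and $|h_k-h_{k-1}|\le2Lk^{-b}$. The required bounds on $d$ hold with $C_\star=4L$.

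*A Lyapunov function.* From now on, consider only times so large that $Lk^{-a}\le\bar\varepsilon$. The constants $C$ below do not depend on $L$ or $a$. Let $F_k(j,x)=2^{-j}\phi_k(x)$, where $\phi_k$ is the function of Lemma 4 with parameters $(\varepsilon_{k,j},\kappa_j)$. Since $2^{-j}\le\kappa_j\le1$, we have $|F_k(j,x)-2^{-j}x|\le C$.

For $\Lambda>0$, define
$$V_k(j,x)=F_k(j,x)+\Lambda j-(\Lambda+10)\log_4(4^j+k).$$
There is an absolute constant $v_0$ such that
$$V_k(j,x)\ge v_0\quad\Longrightarrow\quad2^{-j}x\ge10\log_4(4^j+k)+20. \tag{14}$$

Condition on $Z_{k-1}=(j,x)$ with $V_{k-1}(j,x)\ge v_0$. Write $t=t_{k,j}$, and let $\Delta$ denote the increment over step $k$. By (14), the expression inside the absolute value defining $\mu$ is positive at $(j,x)$ and at all its neighbours. We estimate the three terms of $V$ in turn.

*First term.* The drift of $F$ differs from $2^{-j}$ times the drift in Lemma 4 in three ways:

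- the horizontal transition probabilities change by $O(2^{-j})$, and horizontal moves change $F$ by $O(2^{-j})$;
- vertical moves have probability $O(1/N)$ and change $F$ by $O(1)$;
- replacing $\varepsilon_{k-1,j}$ by $\varepsilon_{k,j}$ changes $F_{k-1}$ by $O(1/N)$, by the equality in (13).

Because $3a+b=1$, it follows that
$$\mathbb E\,\Delta F\ge c_02^{-j}\varepsilon_{k,j}^2\kappa_j-\frac CN=\frac{c_0L^2t^2-C}N.$$

*Second term.* Along each vertical edge at $(j,x)$, $\log\mu_k$ is larger at the upper end by at least $10-\log4-\frac12-2>6$. Upward proposals are therefore accepted with probability at least $0.99$, and downward ones with probability at most $0.01$. Hence
$$\mathbb E\,\Delta j\ge\frac{0.99}{8N}-\frac{0.01}{4N}\ge\frac1{16N}.$$

*Third term.* The passage of time increases $\log_4(4^j+k)$ by at most $2t/N$. An upward move increases it by at most a further $3t$. Its expected increment is thus at most $Ct/N$.

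Combining the three estimates,
$$N\,\mathbb E\,\Delta V\ge c_0L^2t^2-C(\Lambda+10)t+\Lambda/16-C.$$
Choose $\Lambda$ with $\Lambda/16-C\ge2$. Then choose $L$ so that $c_0L^2t^2-C(\Lambda+10)t\ge-1$ for all real $t$. Both are absolute constants, and $\mathbb E\,\Delta V\ge1/N$.

*Escape.* The estimates above also give $|\Delta V|\le C'$ and $\mathbb E(\Delta V)^2\le C'/N$, for an absolute $C'$. Take $\vartheta=1/C'$. Since $e^u\le1+u+u^2$ for $|u|\le1$,
$$\mathbb E\,e^{-\vartheta\Delta V}\le1-\vartheta/N+\vartheta^2C'/N=1.$$
Thus $e^{-\vartheta V_k(Z_k)}$, stopped when $V_k(Z_k)$ first falls below $v_0$, is a non-negative supermartingale. If $V_k(Z_k)=v>v_0$, the probability of ever falling below $v_0$ is at most $e^{-\vartheta(v-v_0)}<1$.

From any initial state, and for all large $k$, the chain has positive probability of being at a point $(0,x)$ with $x\ge k/2$ at time $k$. At such a point $V_k>v_0$ once $k$ is large. So with positive probability, $V_k(Z_k)\ge v_0$ from some time onwards. On this event, (14) shows that the second coordinate of $Z_k$ tends to infinity. ∎
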